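\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\conv}{\operatorname{conv}}
\begin{document}

\title{\textbf{A lossless $\mathcal S$-lemma for any number of simultaneously
diagonalizable quadratic functions and its consequences in optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f_0,f_1,\ldots,f_m$ be non-homogeneous quadratic functions on $\R^n$ whose
Hessians are simultaneously diagonalizable via congruence (SDC). The classical
$\mathcal S$-lemma certifies that the system $f_i\le0$ is unsolvable only for
$m=1$, and SDC by itself does not change this. We prove that under SDC, and the
usual definiteness assumption, it becomes lossless for \emph{every} $m$ once each
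multiplier is allowed to be a sum of polynomials in at most $m-1$ of the
diagonalizing coordinates. The number $m-1$ does not depend on $n$ and cannot be
lowered. Behind this is a local-to-global principle: the system is solvable as
soon as its second-order cone relaxation stays solvable when any $m-1$ coordinates
are frozen in a consistent way. Consequently the optimal value of such a quadratic
program is given exactly by its second-order cone relaxations with $m-1$ frozen
coordinates. For two constraints, the case left open by Nguyen, Nguyen, Le and
Sheu, the whole duality gap is carried by one coordinate, which can be read off
from the relaxation.
\end{abstract}

\section{Introduction}

Let $f_i(x)=x^TQ_ix+q_i^Tx+c_i$, $i=0,1,\ldots,m$, $m\ge1$, be quadratic functions
on $\R^n$. We study the system
\begin{equation}\label{sys}
f_0(x)\le0,\quad f_1(x)\le0,\quad\ldots,\quad f_m(x)\le0
\end{equation}
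and the associated quadratically constrained quadratic program (QCQP), when
$Q_0,\ldots,Q_m$ are SDC. Nguyen, Nguyen, Le and Sheu \cite{NNLS} showed how to
decide the SDC property and compute the congruence, answering a question of
Hiriart-Urruty \cite{HU}. Their motivation was the hope that SDC would carry the
Finsler--Calabi theorem and the $\mathcal S$-lemma beyond two functions. They
end their paper by asking what SDC gives in the presence of linear terms, even for
$m=2$. This paper answers the question for all $m$.

Recall the classical result \cite{PT}. Assume that
\begin{itemize}
\item[]${\rm(A)}$\quad $(\exists\bar\lambda\in\R^{m+1}_+)\quad
\bar\lambda_0Q_0+\cdots+\bar\lambda_mQ_m\succ0$,
\end{itemize}
which holds, for example, if one of the inequalities describes an ellipsoid. For
$m=1$ the following two statements are then equivalent:
\begin{itemize}
\item[]$({\rm F_1})$\quad the system \eqref{sys} has no solution;
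\item[]$({\rm F_2})$\quad $(\exists\lambda\in\R^{m+1}_+)\quad
\sum_i\lambda_if_i>0$ on $\R^n$.
\end{itemize}
Under SDC and without linear terms the equivalence holds for every $m$, since
\eqref{sys} is then linear in the squares of the coordinates
\cite{Jacobson}, \cite[Section 4]{NNLS}. With linear terms it already fails for
$m=2$ and $n=1$.

Much of the later work looks for extra hypotheses that restore the equivalence.
Under SDC, $({\rm F_2})$ says that a second-order cone programming (SOCP)
relaxation is infeasible. Ben-Tal and den Hertog \cite{BH} proved that this
relaxation is exact for $m=1$ and for special cases of $m=2$. Sufficient conditions
for larger $m$ are due to Beck \cite{Beck}, Burer and Ye \cite{BY}, Wang and
K{\i}l{\i}n\c{c}-Karzan \cite{WK}, and Kojima, Kim and Arima \cite{KKA}. For three
homogeneous forms see Polyak \cite{Polyak} and Hoang and Nguyen \cite{HN}. These
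results do not apply to instances that have a duality gap.

There are also methods that apply to all instances. For fixed $m$, solvability can
be decided in polynomial time by real algebraic geometry
\cite{Barvinok,GP,Bienstock}, but these algorithms do not produce multipliers.
Agrachev's theory (see \cite{AL}) relates solvability to the topology of the sets
of $\lambda$ for which $\sum_i\lambda_if_i$ has few negative eigenvalues. Putinar's
theorem \cite{Putinar} gives polynomial multipliers, but in all $n$ variables. Its
sparse version \cite{Lasserre} requires each constraint to involve few variables,
whereas each $f_i$ here may involve all of them.

We take SDC as the only structural hypothesis and weaken $({\rm F_2})$ as little as
possible. Use coordinates in which all $Q_i$ are diagonal, let $J$ run over the
sets of at most $m-1$ indices, and write $x_J=(x_j)_{j\in J}$. Our main result,
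Theorem \ref{main}, says that under (A) the following are equivalent:
\begin{itemize}
\item[]$({\rm S_1})$\quad the system \eqref{sys} has no solution;
\item[]$({\rm S_2})$\quad for every $\bar x\in\R^n$ there are $J$ and
$\lambda\in\R_+^{m+1}$ such that $\sum_i\lambda_if_i>0$ on the affine subspace
$\{x: x_J=\bar x_J\}$;
\item[]$({\rm S_3})$\quad there are polynomials $g_J(x_J)$ and sums of squares
$\sigma_{iJ}(x_J)$ with
\[
\sum_J g_J(x_J)\equiv1,\qquad
\sum_{i=0}^m\sigma_{iJ}(x_J)f_i(x)\ge g_J(x_J)\ \text{ on }\R^n\text{ for every }J.
\]
\end{itemize}
For $m=1$ only $J=\emptyset$ occurs, and we recover the classical lemma. For $m=2$
a single coordinate suffices for all the multipliers. For every $m\ge2$ the result
is false with $m-2$ in place of $m-1$. Each inequality in $({\rm S_3})$ is still
quadratic in all but $m-1$ variables, so for fixed $m$ a certificate of given
degree can be sought by a semidefinite program of size polynomial in \emph{both}
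$n$ and the degree.

The proof starts from a count of dimensions of faces, of the kind used in the
Shapley--Folkman lemma \cite{Starr,AE} and in Pataki's rank bound \cite{Pataki}.
Such a count shows that a relaxed solution fails to be a true solution in only a
few coordinates. It does not give exactness, because repairing those coordinates
may spoil others. We use the Hopf trace formula to show that this cannot go on
forever. The consistency equations that we use are those of Sherali and Adams
\cite{SA}, without their sign constraints.

We first treat a piecewise linear model, the \emph{polytopal system}
(Section 2), and then pass to the \emph{SDC system} (Section 3). Section 4 gives
the consequences for QCQP and for the joint numerical range.

\section{The solvability problem of a polytopal system}

Let $D_j\subset\R^{k_j+1}$, $k_j\ge1$, $j=1,\ldots,p$, be full-dimensional
polytopes, and let $\ell_0,\ldots,\ell_m$ be affine functions of
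$u=(u_1,\ldots,u_p)$, $u_j\in\R^{k_j+1}$. Put
\[
\Omega=\{u\in D_1\times\cdots\times D_p:\ \ell_i(u)\le0,\ i=0,\ldots,m\}.
\]
We ask whether $\Omega$ has a point with $u_j\in\partial D_j$ for every $j$. Let
\begin{equation}\label{defJ}
\J=\Big\{J\subset\{1,\ldots,p\}:\ \sum_{j\in J}k_j\le m-1\Big\}.
\end{equation}
An \emph{assignment} on $J$ is a tuple $\alpha=(\alpha_j)_{j\in J}$, where
$\alpha_j$ is a nonempty proper face of $D_j$. It is \emph{admissible} if some
$u\in\Omega$ has $u_j\in\alpha_j$ for all $j\in J$. Restrictions of admissible
assignments are admissible. Real numbers $\mu_J(\alpha)$, $J\in\J$, form
\emph{consistent weights} if
\begin{equation}\label{cons}
\mu_\emptyset=1,\qquad
\sum_{\alpha:\ \alpha|_{J\setminus\{j\}}=\beta}\mu_J(\alpha)
=\mu_{J\setminus\{j\}}(\beta)
\end{equation}
for all $j\in J\in\J$ and all assignments $\beta$ on $J\setminus\{j\}$. The weights
may be negative.

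The plan is as follows. If consistent weights live on admissible assignments but
the desired point does not exist, we construct a chain map of an acyclic complex
into itself whose matrix has zero diagonal. This is impossible by the next lemma.

All chains are cellular chains with real coefficients. A complex is \emph{acyclic}
if it is nonempty and has the homology of a point. A chain map is \emph{augmented}
if it preserves the sum of the coefficients of $0$-chains.

\begin{lem}[acyclic carriers and Hopf trace formula,
{\cite[\S13, \S22]{Munkres}}]\label{top}
Let $X,Y$ be finite polytopal complexes.
\begin{itemize}
\item[(i)] Suppose that to each cell $G$ of $X$ is assigned an acyclic subcomplex
$Y(G)\subset Y$, with $Y(G')\subset Y(G)$ whenever $G'\subset G$. Then there is an
augmented chain map $C_*(X)\to C_*(Y)$ that sends each $G$ to a chain in $Y(G)$.
\item[(ii)] If $X$ is acyclic and $T:C_*(X)\to C_*(X)$ is an augmented chain map,
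then $\sum_q(-1)^q\operatorname{tr}(T|_{C_q(X)})=1$.
\end{itemize}
\end{lem}

It is important that $\ell_0$ is treated differently from the other functions; this
is what gives $m-1$ rather than $m$. Let
\[
P=\{u\in D_1\times\cdots\times D_p:\ \ell_i(u)\le0,\ i=1,\ldots,m\}.
\]
For a face $F$ of $P$, let $\K(F)$ be the complex of those nonempty faces of $F$ on
which $\ell_0\le0$ everywhere, and put $\K=\K(P)$. The cells of $\K$ lie in
$\Omega$.

\begin{lem}\label{acyc}
If a face $F$ of $P$ meets $\Omega$, then $\K(F)$ is acyclic.
\end{lem}

\begin{proof}
Choose $\gamma>0$ smaller than every positive value of $\ell_0$ at a vertex of $F$.
The nonempty polytope $F\cap\{\ell_0\le\gamma\}$ has two kinds of faces: the cells
of $\K(F)$, and the pairs
\[
G^0=G\cap\{\ell_0=\gamma\},\qquad G^-=G\cap\{\ell_0\le\gamma\},
\]
where $G$ is a face of $F$ with vertices on both sides of $\{\ell_0=\gamma\}$. The
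face $G^0$ is a facet of $G^-$, and every other face that properly contains $G^0$
belongs to the pair of a face $G'\supsetneq G$. Removing the pairs in order of
decreasing dimension is therefore a sequence of elementary collapses. It takes a
polytope to $\K(F)$ without changing the homology.
\end{proof}

For a nonempty face $G$ of $P$, define
\[
I(G)=\{j:\ u_j\in\operatorname{int}D_j\text{ for some }u\in G\}.
\]

\begin{lem}\label{dim}
If $J\subset I(G)$ and $|J|=\dim G+1$, then $J\in\J$.
\end{lem}

\begin{proof}
Let $u$ be a relative interior point of $G$. If $u_j$ lies in a facet of $D_j$, so
does the $j$th component of every point of $G$. Hence
$u_j\in\operatorname{int}D_j$ for all $j\in I(G)$. Let $d$ be a vector with $d_j=0$
for $j\notin J$ that is annihilated by the linear parts of $\ell_1,\ldots,\ell_m$.
Then $u\pm\varepsilon d\in P$ for small $\varepsilon$, so both points lie in $G$.
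Thus
\[
|J|-1=\dim G\ge\sum_{j\in J}(k_j+1)-m,
\]
which gives $\sum_{j\in J}k_j\le m-1$.
\end{proof}

\begin{thm}\label{poly}
The set $\Omega$ has a point with $u_j\in\partial D_j$ for all $j$ if and only if
there are consistent weights that vanish on all inadmissible assignments.
\end{thm}

\begin{proof}
Given such a point, choose a facet $\alpha_j\ni u_j$ for each $j$, and give weight
$1$ to the restrictions of $(\alpha_1,\ldots,\alpha_p)$ and weight $0$ to all other
assignments.

Conversely, let the weights be given. Since $\mu_\emptyset=1$, the set $\Omega$ is
nonempty, and $\K$ is acyclic by Lemma \ref{acyc}. Suppose that the desired point
does not exist. Then $I(G)\ne\emptyset$ for every $G\in\K$.

Regard $\J$ as a simplicial complex. Let $\mathcal A$ be the simplicial complex
whose simplices are the admissible assignments $\{(j,\alpha_j):j\in J\}$ with
$\emptyset\ne J\in\J$. Orient the simplices of both complexes by increasing $j$. We
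construct three augmented chain maps
\[
C_*(\K)\xrightarrow{\ \Psi\ }C_*(\J)\xrightarrow{\ M\ }C_*(\mathcal A)
\xrightarrow{\ \Theta\ }C_*(\K).
\]

$\bullet$ Assign to $G\in\K$ the full simplex with vertex set $I(G)$. It is acyclic
and increases with $G$. Lemma \ref{top}(i) gives an augmented chain map $\Psi$ into
the full simplex on $\{1,\ldots,p\}$, such that $\Psi(G)$ is a combination of
simplices $J\subset I(G)$ with $|J|=\dim G+1$. By Lemma \ref{dim}, $\Psi$ takes its
values in $C_*(\J)$.

$\bullet$ Put $M(J)=\sum_\alpha\mu_J(\alpha)\,\alpha$. The equations \eqref{cons}
show that $M$ commutes with the boundary operator and is augmented.

$\bullet$ Each set $F(j,\alpha_j)=\{u\in P:u_j\in\alpha_j\}$ is a face of $P$. To a
simplex $\alpha$ of $\mathcal A$ with index set $J$, assign
\[
Y(\alpha)=\bigcup_{j\in J}\K\big(F(j,\alpha_j)\big).
\]
For $\emptyset\neq J'\subset J$, the intersection of the members indexed by $J'$ is
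$\K\big(\bigcap_{j\in J'}F(j,\alpha_j)\big)$. It is acyclic by Lemma \ref{acyc},
because $\alpha$ is admissible. By the Mayer--Vietoris sequence and induction on
the number of members, $Y(\alpha)$ is acyclic. Lemma \ref{top}(i) gives $\Theta$
with $\Theta(\alpha)$ a chain in $Y(\alpha)$.

Let $T=\Theta M\Psi$, and let $G'$ be a cell that occurs in $T(G)$. By
construction, $G'\subset F(j,\alpha_j)$ for some $j\in I(G)$ and some proper face
$\alpha_j$ of $D_j$. Then $j\notin I(G')$, and so $G'\ne G$. Hence $T$ has trace
zero in every degree, contrary to Lemma \ref{top}(ii).
\end{proof}

\section{The solvability problem of an SDC system}

From now on $Q_0,\ldots,Q_m$ are SDC. After a congruence we may write
\begin{equation}\label{sep}
f_i(x)=\sum_{j=1}^p\big(a_{ij}\|x_j\|^2+b_{ij}^Tx_j\big)+c_i,\qquad
x_j\in\R^{k_j},\quad k_1+\cdots+k_p=n.
\end{equation}
One can always take $p=n$ and all $k_j=1$, as in the Introduction. Coordinates with
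the same diagonal entries in every $Q_i$ may be grouped into one block, and this
only strengthens the results. The index set $J$ always runs over the family $\J$ of
\eqref{defJ}, so that $x_J$ consists of at most $m-1$ real coordinates.

The SOCP relaxation replaces $\|x_j\|^2$ by a variable $z_j\ge\|x_j\|^2$. Put
\[
E_j=\{(x_j,z_j):z_j\ge\|x_j\|^2\},\quad E=\prod_jE_j,\quad
\ell_i(x,z)=\sum_j(a_{ij}z_j+b_{ij}^Tx_j)+c_i.
\]
An assignment on $J$ is now a value $\alpha$ of $x_J$. We \emph{freeze} $x_J$ at
$\alpha$ by passing to the convex set
\[
E(J,\alpha)=\{(x,z)\in E:\ x_j=\alpha_j,\ z_j=\|\alpha_j\|^2\text{ for }j\in J\}.
\]
Each point of $E_j$ is the midpoint of two points of $\partial E_j$, namely those
over $x_j\pm(z_j-\|x_j\|^2)^{1/2}e$ with $\|e\|=1$. Hence, with
$f=(f_0,\ldots,f_m)$ and $\ell=(\ell_0,\ldots,\ell_m)$,
\begin{equation}\label{conv}
\ell\big(E(J,\alpha)\big)=\conv\{f(x):x_J=\alpha\}.
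\end{equation}
Inequalities between vectors are understood componentwise.

Under (A) we may take all $\bar\lambda_i>0$. Since $\sum_i\bar\lambda_ia_{ij}>0$
and $\|x_j\|\le\sqrt{z_j}$ on $E$, there are $c,\rho>0$ such that
\begin{equation}\label{coer}
\bar\lambda^T\ell(x,z)\ge c\Big(\sum_jz_j-\rho^2\Big)\ \text{ on }E,\qquad
\bar\lambda^Tf(x)\ge c\,(\|x\|^2-\rho^2)\ \text{ on }\R^n.
\end{equation}
In particular, the sets $\{u\in E:\max_i\ell_i(u)\le\gamma\}$ are compact.

We first transfer Theorem \ref{poly} to strict inequalities. This step does not
need (A).

\begin{thm}\label{strict}
Suppose that there are finitely supported weights $\mu_J$, $J\in\J$, satisfying
\eqref{cons}, such that $E(J,\alpha)$ contains a point with $\ell<0$ whenever
$\mu_J(\alpha)\ne0$. Then $f(x)<0$ for some $x\in\R^n$.
\end{thm}

\begin{proof}
Choose one such point for each $(J,\alpha)$ with $\mu_J(\alpha)\ne0$, and call these
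finitely many points the witnesses.

If some $d\in\R^p_+$ has $\sum_ja_{ij}d_j<0$ for all $i$, then any $x$ with
$\|x_j\|^2=td_j$ and $t$ large satisfies $f(x)<0$. Otherwise, by Ville's theorem of
the alternative, there is $0\ne\lambda\ge0$ with $\sum_i\lambda_ia_{ij}\ge0$ for all
$j$. Add $\varepsilon\|x\|^2$ to every $f_i$, with $\varepsilon>0$ so small that
the witnesses still satisfy $\ell<0$. It suffices to solve the new system, and it
satisfies (A). So we may assume (A).

Choose $\eta>0$ such that $\ell_i\le-\eta$ at all witnesses for all $i$. Choose
$0<\delta<\rho^2$ with $\delta\sum_j|a_{ij}|<\eta$ for all $i$. The compact set
\[
Z_j=\{(x_j,z_j):\ \|x_j\|^2+\delta\le z_j\le\rho^2\}
\]
lies in the interior of $E_j$. So there is a polytope $D_j\subset E_j$ that contains
$Z_j$ in its interior and contains the $j$th components of all witnesses. If
$\mu_J(\alpha)\neq0$ and $j\in J$, then $(\alpha_j,\|\alpha_j\|^2)$ is an extreme
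point of $E_j$ that lies in $D_j$, so it is a vertex of $D_j$.

Theorem \ref{poly} therefore applies to the polytopes $D_j$ and the functions
$\ell_i+\eta$. It gives a point $(x,z)\in E$ with $\ell_i(x,z)\le-\eta$ for all $i$
and $(x_j,z_j)\in\partial D_j$ for all $j$. By \eqref{coer}, $z_j\le\rho^2$. As
$(x_j,z_j)\notin Z_j$, we get $0\le z_j-\|x_j\|^2<\delta$. Hence
$f_i(x)\le-\eta+\delta\sum_j|a_{ij}|<0$.
\end{proof}

For the rest of this section assume (A), and let
\[
B_J=\{\alpha:\ E(J,\alpha)\text{ contains a point with }\ell\le0\}.
\]
These sets are compact by \eqref{coer}. The set $B_\emptyset$ is a point or is
empty.

\begin{lem}\label{unity}
If \eqref{sys} has no solution, there are polynomials $g_J(x_J)$, $J\in\J$, with
$\sum_Jg_J\equiv1$ and $g_J<0$ on $B_J$.
\end{lem}

\begin{proof}
Suppose not. In the space $\bigoplus_JC(B_J)$, the open convex cone of tuples of
negative functions then misses the affine subspace of polynomial tuples with
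$\sum_Jg_J\equiv1$. By the Hahn--Banach and Riesz theorems, there are nonnegative
measures $\nu_J$ on $B_J$, not all zero, such that $\sum_J\int g_J\,d\nu_J$ is
bounded below on this affine subspace, and hence constant on it.

For a polynomial $h$ in $x_{J\setminus\{j\}}$ we may add $h$ to $g_J$ and subtract
it from $g_{J\setminus\{j\}}$. Thus $\int h\,d\nu_J=\int h\,d\nu_{J\setminus\{j\}}$.
By the Weierstrass theorem, $\nu_{J\setminus\{j\}}$ is the marginal of $\nu_J$. In
particular all $\nu_J$ have the same mass, which we normalize to $1$.

Fix $\varepsilon>0$. Round each real coordinate down to a multiple of $\delta>0$,
and let $\mu_J$ be the image of $\nu_J$. These weights are finitely supported and
satisfy \eqref{cons}. Let $\alpha'$ be the rounding of $\alpha\in B_J$. Take a point
of $E(J,\alpha)$ with $\ell\le0$ and change its frozen blocks from $\alpha$ to
$\alpha'$. Since $B_J$ is bounded, the new point has all $\ell_i<\varepsilon$,
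provided $\delta$ is small enough. Theorem \ref{strict}, applied to the functions
$f_i-\varepsilon$, gives $x^\varepsilon$ with $f_i(x^\varepsilon)<\varepsilon$ for
all $i$. By \eqref{coer} these points have a limit point as $\varepsilon\to0$, and
it solves \eqref{sys}. This is a contradiction.
\end{proof}

\begin{lem}\label{mult}
Let $g(x_J)$ be a polynomial with $g<0$ on $B_J$. Then there are sums of squares
$\sigma_i(x_J)$ such that $\sum_i\sigma_i(x_J)f_i(x)>g(x_J)$ on $\R^n$.
\end{lem}

\begin{proof}
Write $y=x_J$, and let $w$ denote the remaining coordinates. Define the symmetric
matrix $H(y,\lambda)$, polynomial in $y$ and affine in $\lambda$, by
\[
\lambda^Tf(y,w)-g(y)=\binom1w^TH(y,\lambda)\binom1w.
\]

We claim that for each $y$ there is $\lambda>0$ with $H(y,\lambda)\succ0$. If
$y\in B_J$, then $g(y)<0$, and by \eqref{coer} a small positive multiple of
$\bar\lambda$ works. If $y\notin B_J$, then $\tau=\min_{E(J,y)}\max_i\ell_i$ is
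attained and positive. Separating the convex set $\ell(E(J,y))$ from
$(-\infty,\tau)^{m+1}$ gives $\lambda'\ge0$ with $\lambda'^Tf(y,w)\ge\tau$ for all
$w$. Then $\bar\lambda+t\lambda'$ works for large $t$.

The condition $H(y,\lambda)\succ0$ is open in $(y,\lambda)$ and convex in $\lambda$.
A partition of unity therefore gives a continuous choice $\lambda(y)>0$ on the ball
$\|y\|\le4\rho$. Approximating each $\sqrt{\lambda_i(y)}$ uniformly by a
polynomial, we get a vector $s(y)$ of squares of polynomials with
$H(y,s(y))\succ0$ on this ball. Now put
\[
\sigma(y)=s(y)+\Big(\frac{\|y\|}{3\rho}\Big)^{2N}\bar\lambda .
\]
On $\|y\|\le2\rho$ the added term tends uniformly to zero as $N\to\infty$. On
$\|y\|\ge2\rho$, by \eqref{coer}, it increases $H$ by at least
$c\min\{1,3\rho^2\}(\|y\|/3\rho)^{2N}$ times the identity. On $\|y\|\ge4\rho$ this
quantity exceeds the norm of the polynomial matrix $H(y,s(y))$ once $N$ is large.
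So for large $N$ we have $H(y,\sigma(y))\succ0$ for all $y$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $f_0,\ldots,f_m$ be as in \eqref{sep} and satisfy {\rm(A)}, and let $J$ run over
$\J$. Then $({\rm S_1})$, $({\rm S_2})$ and $({\rm S_3})$ are equivalent. For every
$m\ge2$, both equivalences with $({\rm S_1})$ fail in general if $m-1$ is replaced
by $m-2$ in \eqref{defJ}.
\end{thm}

\begin{proof}
Lemmas \ref{unity} and \ref{mult} give $({\rm S_1})\Rightarrow({\rm S_3})$. If
$({\rm S_3})$ holds and $\bar x\in\R^n$, then $g_J(\bar x_J)>0$ for some $J$, and
$\lambda_i=\sigma_{iJ}(\bar x_J)$ gives $({\rm S_2})$. Finally, $({\rm S_2})$ shows
that no $\bar x$ solves \eqref{sys}.

For the last assertion take $n=m-1$, all $k_j=1$, and
\[
f_j=x_j^2-1\ \ (j=1,\ldots,n),\qquad f_m=\sum_{j=1}^nx_j-(n-1),\qquad
f_0=-\sum_{i=1}^mf_i.
\]
Then (A) holds. A solution of \eqref{sys} makes every $f_i$ vanish, so it would be a
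vector of $n$ signs with sum $n-1$. Hence $({\rm S_1})$ holds. Let
$\bar x=(1,\ldots,1)$ and $|J|\le m-2$, and choose $l\notin J$. The points $\bar x$
and $\bar x-2e_l$ agree on $J$, and $f(\bar x)+f(\bar x-2e_l)=0$. So no combination
of the $f_i$ is positive at both. Thus $({\rm S_2})$, and with it $({\rm S_3})$,
fails for sets of size at most $m-2$.
\end{proof}

\begin{rem}\rm
The certificate $({\rm S_3})$ is needed only for $\|x_J\|\le\rho$, since every
solution of \eqref{sys} has $\|x\|\le\rho$. By Scherer and Hol \cite{SH}, a
symmetric polynomial matrix that is positive definite on the ball $\|y\|\le\rho$
equals $S_0(y)+(\rho^2-\|y\|^2)S_1(y)$, where $S_0,S_1$ are sums of squares of
polynomial matrices. This applies to the matrices $H(y,\sigma(y))$ above. Hence
$({\rm S_1})$ holds if and only if, for some degree bound $d$, a semidefinite
program in the coefficients of the $g_J,\sigma_{iJ},S_0,S_1$ is feasible. For fixed
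$m$ it has $O(n^{m-1})$ blocks of order $O(nd^{m-1})$. For comparison, a Putinar
certificate of degree $2d$ uses a block of order $\binom{n+d}{d}$.
\end{rem}

\begin{rem}\rm
In general one fixed set $J$ cannot replace the family $\J$. In the variables
$t,x_1,\ldots,x_N$, $N\ge2$, take $m=4$ and
\[
f_1=\sum_jx_j^2-1,\quad f_2=\sum_jjx_j^2-t,\quad f_3=\sum_jj^2x_j^2-t^2,\quad
f_4=\sum_jx_j,
\]
with $f_0=-(f_1+\cdots+f_4)$. Every real combination of $f_1,\ldots,f_4$ is a
nonnegative combination of $f_0,\ldots,f_4$, so (A) holds. The equations
$f_1=f_2=f_3=0$ say that the probability vector $(x_j^2)$ has variance zero. Then
$f_4=\pm1$, so \eqref{sys} is unsolvable. However, $f$ takes opposite values at the
two points $t=j$, $x=\pm e_j$, and also at the two points $t\in\{1,2\}$,
$x=(e_1-e_2)/\sqrt2$. So a set $J$ that serves all $\bar x$ in $({\rm S_2})$ must
contain all $N+1$ variables.
\end{rem}

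\section{Implications in quadratic optimization}

Consider the QCQP with $m$ constraints
\[
{\rm(P_m)}\qquad v^*=\inf\{f_0(x):\ f_i(x)\le0,\ i=1,\ldots,m\},
\]
where the $f_i$ are as in \eqref{sep} and satisfy (A). Its SOCP relaxation with
$x_J$ frozen at $\alpha$ has the value
\[
\varphi_J(\alpha)=\inf\{\ell_0(u):\ u\in E(J,\alpha),\ \ell_i(u)\le0,\
i=1,\ldots,m\}.
\]
An infimum over the empty set is $+\infty$, and all other infima here are attained
by \eqref{coer}. The number $\varphi_\emptyset$ is the bound of Ben-Tal and den
Hertog.

\begin{cor}\label{value}
$\displaystyle v^*=\min_{x\in\R^n}\ \max_{J\in\J}\ \varphi_J(x_J)$.
\end{cor}

\begin{proof}
At an optimal $x$, all $\varphi_J(x_J)\le v^*$. Conversely, suppose that
$\varphi_J(\bar x_J)\le\gamma<\infty$ for all $J$. By \eqref{conv}, $({\rm S_2})$
fails at $\bar x$ for the functions $f_0-\gamma,f_1,\ldots,f_m$. So $v^*\le\gamma$
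by Theorem \ref{main}.
\end{proof}

No constraint qualification is needed. Any reference point $x$, feasible or not,
gives an \emph{upper} bound on $v^*$ through convex programs alone. If all
$k_j\ge m$, then $\J=\{\emptyset\}$ and we recover the exactness theorem of
\cite{Beck,WK} for SDC data.

The equations \eqref{cons} are linear. After discretization they give a finite test
whose error does not grow with $n$. Let $v=\min_x\max_if_i(x)$, and suppose that a
minimizer lies in the cube $[-R,R]^n$. Let $L$ bound the absolute values of all
partial derivatives of the $f_i$ on this cube. Let $\Gamma\subset[-R,R]$ be a finite
grid that contains $\pm R$ and has spacing at most $h$. For $\alpha$ with
coordinates in $\Gamma$, compute the SOCP value
$\psi_J(\alpha)=\min_{E(J,\alpha)}\max_i\ell_i$.

\begin{cor}
Let $v_h$ be the least $\gamma$ for which \eqref{cons} has a solution supported on
the grid assignments with $\psi_J(\alpha)\le\gamma$. Then
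\[
v\le v_h\le v+\tfrac12(m-1)Lh.
\]
\end{cor}

\begin{proof}
Theorem \ref{strict}, applied to the functions $f_i-v_h-\varepsilon$ for all
$\varepsilon>0$, gives $v\le v_h$. Now round a minimizer $x$ to a nearest grid point
$\hat x$. Replacing only $x_J$ by $\hat x_J$ changes each $f_i$ by at most
$\frac12(m-1)Lh$. So the weights concentrated at the $\hat x_J$ give the other
inequality.
\end{proof}

For two constraints the minimum and the maximum in Corollary \ref{value} can be
interchanged, and this resolves the case raised in \cite{NNLS}. Take all $k_j=1$,
write $\varphi_j=\varphi_{\{j\}}$, and call $j$ \emph{slack} at $(x,z)\in E$ if
$z_j>x_j^2$.

\begin{thm}\label{two}
Let $m=2$ and assume {\rm(A)}.
\begin{itemize}
\item[(i)] The system \eqref{sys} is unsolvable if and only if there are an index
$j$ and univariate sums of squares $\sigma_0,\sigma_1,\sigma_2$ with
\[
\sigma_0(x_j)f_0(x)+\sigma_1(x_j)f_1(x)+\sigma_2(x_j)f_2(x)\ge1\quad\text{on }\R^n.
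\]
\item[(ii)] If $\varphi_\emptyset<\infty$, the SOCP relaxation has an optimal
solution $u^*$ with at most one slack index. If it has none, then
$v^*=\varphi_\emptyset$. If it is $j$, then $v^*=\min_{t\in\R}\varphi_j(t)$. That
is, restoring the single equation $z_j=x_j^2$ closes the gap.
\item[(iii)] In the latter case, suppose that $v^*<\infty$ and that an optimal
solution of ${\rm(P_2)}$ has $|x_j|\le R$. Split $[-R,R]$ into intervals $[s,t]$ of
length at most $h$. For each of them, solve the SOCP relaxation with the added cut
$z_j\le(s+t)x_j-st$, and let $\omega$ be the least value found. Then
$\omega\le v^*$, and some $x\in\R^n$ satisfies
\[
f_0(x)\le\omega+\tfrac14|a_{0j}|h^2,\qquad
f_i(x)\le\tfrac14|a_{ij}|h^2\quad(i=1,2).
\]
\end{itemize}
\end{thm}

\begin{proof}
We use the following observation. If every $B_{\{j\}}$ is nonempty, choose
$\bar x_j\in B_{\{j\}}$ for each $j$ independently. By \eqref{conv}, $({\rm S_2})$
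fails at $\bar x$, so \eqref{sys} is solvable.

(i) If \eqref{sys} is unsolvable, then some $B_{\{j\}}$ is empty, and
Lemma \ref{mult} applies with $g=1$. The converse is clear.

(ii) Take an optimal solution $u^*$ with the fewest slack indices. If two indices
were slack, there would be a nonzero direction in their four coordinates along
which $\ell_0,\ell_1,\ell_2$ are constant. Since the optimal set is compact, moving
in this direction would remove a slack index. So there is at most one. If there is
none, $u^*$ solves ${\rm(P_2)}$. Suppose that it is $j$. Clearly
$\gamma=\min_t\varphi_j(t)$ lies between $\varphi_\emptyset$ and $v^*$, so we may
assume $\gamma<\infty$. For the functions $f_0-\gamma,f_1,f_2$, the set $B_{\{j\}}$
is nonempty by the choice of $\gamma$, and $B_{\{l\}}$ is nonempty for $l\ne j$
because of $u^*$. By the observation, $v^*\le\gamma$.

(iii) An optimal solution of ${\rm(P_2)}$ satisfies one of the cuts, so
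$\varphi_\emptyset\le\omega\le v^*$. At a point that attains $\omega$ we have
$z_j-x_j^2\le(x_j-s)(t-x_j)\le h^2/4$. Lowering $z_j$ to $x_j^2$ changes $\ell_i$ by
at most $|a_{ij}|h^2/4$. So $B_{\{j\}}$ is nonempty for the displayed system. The
other sets $B_{\{l\}}$ are nonempty because of $u^*$, and the observation applies
again.
\end{proof}

Thus a spatial branch-and-bound method for ${\rm(P_2)}$ need only branch on one
variable, identified at the root, for its lower bound to converge to $v^*$.

We turn to the joint numerical range of $F=(f_1,\ldots,f_m)$, the other question at
the end of \cite{NNLS}. It need not be convex, but it is determined by convex sets.

\begin{cor}
Let $f_1,\ldots,f_m$ be as in \eqref{sep}, and suppose that some real combination of
$Q_1,\ldots,Q_m$ is positive definite. Then
\[
F(\R^n)=\bigcup_{\bar x\in\R^n}\ \bigcap_{J\in\J}\ \conv\{F(x):x_J=\bar x_J\}.
\]
\end{cor}

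\begin{proof}
The inclusion $\subset$ is clear. Let $y$ belong to the right-hand side. The $m+1$
functions $f_i-y_i$ and $-\sum_i(f_i-y_i)$ satisfy (A), and $({\rm S_2})$ fails for
them. By Theorem \ref{main} they are all nonpositive at some $x$. Their sum is zero,
so $F(x)=y$.
\end{proof}

Two questions remain. First, we have determined how many variables the multipliers
need, but we have not bounded their degree. Our results therefore do not improve the
worst-case running times in \cite{GP,Bienstock}. Second, the certificates depend on
the objective. For $m=2$ we do not know whether the convex hull of the points
$(x,x_1^2,\ldots,x_n^2)$, with $x$ feasible, always has a finite semidefinite
description.

\end{document}
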